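# Attacks on Online Learners under a Deadline: a Sharp Speed Limit for Linear Students

Claude

*Autonomous unpublished manuscript*

## Abstract

Label attacks on online learners have been analyzed in the steady state, where the batch size has only a mild effect. We ask how fast such an attack can be. We consider a linear student trained by SGD on Gaussian inputs, and an attacker that mixes clean and target labels with one unbounded scalar per batch. The student must be within relative distance $\epsilon$ of the target after $T$ steps, and its slowest mode relaxes in at most $\tau$ steps. For infinite batches and $\sqrt\tau\ll T\ll\tau$, we prove that the mean squared action needed in the worst case is

$$\exp\Big[\Big(\frac\pi4+o(1)\Big)\operatorname{arcosh}^2(1/\epsilon)\,\frac\tau T\Big].$$

An oscillating attack that never looks at the data attains this value. For batch size $P$ and a sufficiently small learning rate, the worst-case requirement is of order $P(\tau/T)^2$ until it reaches this exponential scale, even for clairvoyant attackers. For infinite batches and power-law spectral densities, we find the exact scaling law of the optimal attack and show that greedy attacks fall short of it by an unbounded factor. The proof also gives the sharp asymptotic constant $4/\pi$ in an endpoint Markov inequality for polynomials with bounded coefficients.

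## 1 Introduction

An attacker who alters the labels of a data stream can pull an online learner towards a model of its choice. Margiotta, Goldt and Sanguinetti [1] studied this threat in a teacher-student setup, where the attacker's only control is a scalar that interpolates between clean and target labels and may overshoot. They computed the steady state of a linear student with isotropic inputs. A calibrated greedy attack is optimal there for infinite batches, and a finite batch size $P$ multiplies its effective cost by $P/(P+2)$. The batch size therefore matters by a factor of at most three.

Their conclusions leave open both time constraints and structured data. These two issues interact. With isotropic data, an attacker in a hurry simply overshoots, and an action of size about $r$ finishes $r$ times sooner. With many relaxation rates, the action that brings the slow modes to the target throws the fast modes far past it. A single scalar must then steer all modes at once. We determine how much acceleration is possible, and at what price.

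**Main contributions**

- We find the speed limit for attacks on linear students with large batches. With mean squared action $B$, an attack of length $T$ reaches modes with relaxation times up to order $T\log B$. We obtain the exact limiting worst-case error [Results 1, 2] and, for infinite batches, the exact limiting accuracy under label flipping [Result 5].
- We show that a deadline makes the batch-size effect unbounded. At small learning rates, the worst-case budget is proportional to $P$, up to constants, until it is exponential in $\tau/T$ [Results 3, 4].
- For infinite batches and power-law spectral densities, we compute the optimal final error with its leading constant. Greedy attacks improve on plain label replacement by at most a constant factor, however they are calibrated [Result 6].
- We deduce an asymptotically sharp polynomial inequality [Result 7].

### 1.1 Further related work

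Clairvoyant attacks on the final model of an online learner were studied in [2], and the control formulation of online poisoning in [3]. Guarantees are known for insertion attacks under defenses [4] and for adaptive attacks at stationarity [5]. In machine teaching, Lessard et al. [6] observed that greedy teachers need not be time-optimal, and Liu et al. [7] accelerated learners by synthesizing labels. These works control individual examples, rather than one scalar per batch.

Fast controls are known to be expensive [8]. For the heat equation their cost is exponential in $1/T$, and transmutation relates it to a wave problem [9]. The one-dimensional constant of Dardé and Ervedoza [10] was recently proved optimal by Lissy, as reported in [11]. That problem asks for exact control of one discrete spectrum. Ours asks for approximate control over all spectra in a half-line, and has a different constant.

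The closest analytical work is that of Brown and Grabovsky [12]. They found the exponent $\frac2\pi\arcsin(1/x_0)$ for extrapolating completely monotone functions from $[0,1]$ to $x_0$. Our construction uses the same conformal map, in a contour formula of Carleman type.

For polynomials of degree $n$ with coefficients in $\{-1,0,1\}$, Borwein and Erdélyi [13] showed that the Markov factor has order $n\log n$. Servedio, Tan and Thaler [14] proved a bound of order $n\max(\log W,\log n)$ for coefficients bounded by $W$. A logarithmic gain is thus to be expected from earlier work. To our knowledge, the exact limiting profiles, the sharp constants and the dependence on batch size are new. Power-law rates without a budget are treated in [15].

## 2 Problem setup

### 2.1 Teacher, student and attacker

We use the linear model of [1] with a general input covariance. Teacher, target and student compute $w^{\mathrm T}x/\sqrt D$, with weights $w^{\mathrm t}$, $w^*\ne w^{\mathrm t}$ and $w^{\mathrm s}_\mu$. At step $\mu$, a fresh batch of $P$ independent inputs $x\sim\mathcal N(0,\Sigma)$ receives the labels $(1-a_\mu)y^{\mathrm t}+a_\mu y^*$, where $a_\mu\in\mathbb R$ is the attacker's action. The student starts at $w^{\mathrm t}$ and runs SGD on the squared loss with learning rate $\eta$.

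Set $H=\eta\Sigma/D$, assume $0\prec H\prec I$, and define

$$z_\mu=\frac{\Sigma^{1/2}(w^{\mathrm s}_\mu-w^{\mathrm t})}{|\Sigma^{1/2}(w^*-w^{\mathrm t})|},\qquad u=\frac{\Sigma^{1/2}(w^*-w^{\mathrm t})}{|\Sigma^{1/2}(w^*-w^{\mathrm t})|}.$$

The dynamics become

$$z_{\mu+1}=z_\mu-HS_\mu(z_\mu-a_\mu u),\qquad z_0=0,\tag{1}$$

where $S_\mu$ is the average of $gg^{\mathrm T}$ over $P$ independent standard Gaussian vectors $g$. For $P=\infty$ we set $S_\mu=I$.

We call $(H,u)$ an *instance*. Write $I-H=e^{-\Lambda}$. The eigenvalues $\lambda_i$ of $\Lambda$ are the *rates*, and $1/\min_i\lambda_i$ is the *relaxation time*.

### 2.2 Deadline and budget

An attack has *budget* $B$ and *miss* $\Delta$ at the deadline $T$ if

$$\frac1T\sum_{\mu<T}\mathbb E\,a_\mu^2\le B,\qquad \Delta=\big(\mathbb E|z_T-u|^2\big)^{1/2}.$$

Up to normalization, these quantities correspond to the mean perturbation cost of [1] and to the root mean squared test error relative to the target. Doing nothing gives $\Delta=1$. Replacing all labels by target labels uses $B=1$.

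Our lower bounds allow *clairvoyant* attacks, whose actions may depend on the instance and on the entire stream. The attacks we construct do not look ahead.

### 2.3 Dynamics for infinite batches

For $P=\infty$ we take attacks to be deterministic, since by convexity randomization cannot reduce the miss. Let $\nu=\sum_iu_i^2\delta_{\lambda_i}$, with coordinates in an eigenbasis of $\Lambda$. Solving (1) gives $u-z_T=F(\Lambda)u$ and $\Delta^2=\int F^2d\nu$, where the *residual* is

$$F(\lambda)=1-\lambda\int_0^Ta_{T-1-\lfloor t\rfloor}\,e^{-\lambda t}\,dt.\tag{2}$$

Conversely, every real exponential sum with $F(0)=1$ and frequencies $0,\dots,T$ is a residual:

$$F(\lambda)=\sum_{j=0}^Tc_je^{-j\lambda}\quad\text{is produced by}\quad a_{T-1-j}=\sum_{i>j}c_i.\tag{3}$$

In particular, $|a_\mu|\le\sum_j|c_j|$.

## 3 Theoretical analysis

Unless stated otherwise, limits are taken along sequences with

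$$T,B\to\infty,\qquad \omega:=\frac{\log B}{\pi}=o(T).\tag{4}$$

The analysis rests on a characterization proved in Appendix A. In the variable $k=\sqrt{T\omega\lambda}$, residuals of at most polynomial growth can only converge to functions with frequencies in $[-2,2]$. Conversely, every real, even, rapidly decreasing function with frequencies strictly inside that interval and value 1 at the origin can be attained. Optimal attacks then follow from classical extremal problems for band-limited functions.

### 3.1 Large batch size: the speed limit

Let $\tau$ bound the relaxation time, and let $r=\tau/T$ be the speed-up that the attacker needs. The relevant scaling is

$$\frac{T\log B}{\pi\tau}=\frac\omega r\longrightarrow s\in(0,\infty).\tag{5}$$

Here $T\ll\tau$, so plain label replacement leaves the slowest admissible modes almost untouched.

**[Result 1]** *Assume (4) and (5). There are deterministic attacks, independent of the instance and with $\max_\mu|a_\mu|=o(\sqrt B)$, such that*

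$$\Delta\le\operatorname{sech}(2\sqrt s)+o(1),$$

*uniformly over instances with relaxation time at most $\tau$ and batch sizes $P\ge B\operatorname{tr}H$.*

The attack is built from chirps. Up to a small shift in time, their phases are proportional to $\operatorname{arcosh}(T/t)$, where $t$ is the time remaining. The next result shows that knowing the instance and the future does not help in the worst case.

**[Result 2]** *Assume (4) and (5), and let $P$ and $0<B'\le B$ vary along the sequence. Suppose that either $P=\infty$, or*

$$T\ge\log^4B\quad\text{and}\quad B'=o(Pr^2).$$

*There are instances with relaxation time at most $\tau$, dimension $D=O(r^{5/4})$ and $\operatorname{tr}H=O(r^{5/2}/T)$ on which every clairvoyant attack with budget $B'$ has*

$$\Delta\ge\operatorname{sech}(2\sqrt s)-o(1).$$

Both results are proved in Appendix C. For comparison, $n$ steps of Chebyshev iteration leave a worst-case error of about $\operatorname{sech}(2n/\sqrt\tau)$. An attack of length $T$ is therefore worth $\sqrt{T\log B/\pi}$ such steps.

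### 3.2 Finite batch size: exploiting fluctuations

With finite batches, the attacker can correlate its action with the sampling noise, as the greedy policy of [1] does. A suitable correlation pushes each mode separately.

**[Result 3]** *Let $P<\infty$ and $B\ge P(1+r)^2$. On every instance with relaxation time at most $\tau$ and $\operatorname{tr}H\le1/8$, there is an attack with budget $B$ that observes only the current batch and has*

$$\Delta^2\le10^3\,B\operatorname{tr}H.$$

This bound is non-asymptotic and is proved in Appendix B. It shows that the condition $B'=o(Pr^2)$ in Result 2 has the right order at small learning rates.

We can now price a deadline. Fix $\epsilon\in(0,1)$ and put

$$\alpha=\frac\pi4\operatorname{arcosh}^2(1/\epsilon).$$

For a class of instances, let $B^*$ be the infimum of the budgets that allow $\Delta\le\epsilon$ on each of them.

**[Result 4]**

*(a) Let $P=\infty$, and consider all instances with relaxation time at most $\tau$. If $\sqrt\tau\ll T\ll\tau$, then*

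$$\log B^*\sim\alpha\,\tau/T.$$

*(b) Restrict this class to $\operatorname{tr}H\le T^{-1/2}$. For every $\delta\in(0,\alpha)$ there is $c>0$ such that, for all large $r$, all $T\ge e^{r^2}$ and all finite $P$,*

$$\min\big\{cPr^2,\ e^{(\alpha-\delta)r}\big\}\le B^*\le\min\big\{P(1+r)^2,\ e^{(\alpha+\delta)r}\big\}.$$

The conditions in (b) amount to taking the learning rate to zero first. The ratio between the prices for very large batches and for $P=1$ is then $e^{(\alpha+o(1))r}$, in place of the steady-state factor of three.

#### 3.2.1 Accuracy under label flipping

For $w^*=-w^{\mathrm t}$, the accuracy $A$ is the probability that student and teacher agree in sign. We assign $A=1/2$ to the zero student. In the steady state with $P=\infty$, it jumps between 1 and 0 at a critical attack strength [1]. Under a deadline, the accuracy that an attacker can guarantee follows a smooth curve.

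**[Result 5]** *Assume (4), (5), $P=\infty$ and $w^*=-w^{\mathrm t}$. Taking the supremum over instances with relaxation time at most $\tau$ and the infimum over attacks with budget $B$,*

$$\sup\,\inf A\longrightarrow\frac1\pi\arcsin\operatorname{sech}(2\sqrt s).$$

### 3.3 Power-law spectra and greedy attacks

The speed limit also governs fixed spectra. For $P=\infty$ the problem depends only on $\nu$, so we may let $\nu$ be any probability measure on $(0,\infty)$. This corresponds to taking $D\to\infty$ first.

The greedy attack of [1] chooses $a_\mu$ to minimize $Ca_\mu^2+\tilde\gamma|z_{\mu+1}-u|^2$, with constants $C,\tilde\gamma>0$.

**[Result 6]** *Assume (4) and $P=\infty$. Let $\nu$ be fixed, with a density near zero that is asymptotic to $c\lambda^{\beta-1}$, where $c,\beta>0$. The optimal attack with budget $B$ has*

$$\Delta^2\sim c\,\Gamma(\beta)\Gamma(\beta+1)\Big(\frac{\pi}{T\log B}\Big)^{\beta}.$$

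*Every greedy attack, whatever its budget, has $\Delta^2\ge c'T^{-\beta}$, where $c'>0$ depends only on $\nu$.*

Plain label replacement gives $\Delta^2\sim c\,\Gamma(\beta)(2T)^{-\beta}$. Calibrating a greedy attack therefore gains at most a constant, while the optimal attack gains a factor of order $(\log B)^\beta$.

### 3.4 A sharp Markov inequality

Let $\mathcal M(n,W)$ be the largest value of $|p'(1)|$ over real polynomials $p(x)=\sum_{j\le n}c_jx^j$ with $|p|\le1$ on $[0,1]$ and $\sum_j|c_j|\le W$.

**[Result 7]** *If $W\to\infty$ and $\log W=o(n)$, then*

$$\mathcal M(n,W)\sim\frac4\pi\,n\log W.$$

The natural candidates, Chebyshev polynomials evaluated at $2x^m-1$, give the constant $2/\log(3+2\sqrt2)\approx1.135$. The optimum is $4/\pi\approx1.273$. Results 6 and 7 are proved in Appendix D.

## 4 Conclusions

We determined how far the batch-wise label attacks of [1] can be accelerated against a linear student. With large batches, the worst-case speed-up is logarithmic in the budget, with an exact constant. With small batches and small learning rates, it grows like the square root of the budget. Large batches thus protect against fast attacks far more than a steady-state analysis suggests.

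Our objective is the error at the deadline, so these findings do not contradict the steady-state results of [1]. The optimal attack uses very large labels and would be easy to detect. Its role is to show that the lower bound is sharp, and that bound remains valid if actions are clipped. We have not treated nonlinear students, the regime $\log B\asymp T$, or the exact constant in front of $Pr^2$.

## A Limiting profiles of attacks

Call an entire function *band-limited* if it has exponential type at most 2. Besides the Paley–Wiener theorem, we use two classical facts about a band-limited function $G$.

**(F1)** (Duffin–Schaeffer and Bernstein [16].) If $G$ is real and bounded by $M$ on $\mathbb R$, then $|G(k)|\le M\cosh(2\operatorname{Im}k)$ on $\mathbb C$, and $|G''(0)|\le4M$.

**(F2)** (Point evaluation in de Branges' homogeneous spaces; see [17].) For $\beta>0$,

$$\int_{\mathbb R}|G(k)|^2|k|^{2\beta-1}dk\ge\Gamma(\beta)\Gamma(\beta+1)\,|G(0)|^2,$$

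with equality for $G(k)=\Gamma(\beta+1)J_\beta(2k)/k^\beta$.

The *profile* of a deterministic attack is $f(\xi)=F(\xi/(T\omega))$. It is entire, with $f(0)=1$. If the budget is $B=e^{\pi\omega}$ and $\omega\ge1$, then (2) and Cauchy–Schwarz give

$$|f(\xi)|\le(1+|\xi|)\exp\Big(\frac{\pi\omega}2+\frac{(-\operatorname{Re}\xi)_+}\omega\Big).\tag{6}$$

### A.1 Limits are band-limited

**Lemma 1.** *Fix $M>0$ and $K\ge0$, and let $\omega_n,R_n\to\infty$. Suppose that entire functions $g_n$ satisfy*

$$|g_n(\xi)|\le M(1+|\xi|)^K\exp\Big(\frac{\pi\omega_n}2+\frac{(-\operatorname{Re}\xi)_+}{\omega_n}\Big)\quad\text{on }\mathbb C,$$

*and $|g_n(\xi)|\le M(1+\xi)^K$ on $[0,R_n\omega_n^2]$. Then a subsequence converges locally uniformly to an entire function $g$, and $k\mapsto g(k^2)$ is band-limited.*

*Proof.* Write $\omega=\omega_n$. For $\operatorname{Re}v>0$, let $q=\sqrt{1+v^2}$ with $\operatorname{Re}q>0$, and set

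$$\xi(v)=-\omega^2\Big(q-\frac1q\Big)=-\frac{\omega^2v^2}{\sqrt{1+v^2}}.$$

If $\xi(v)$ were real and nonnegative, then $q\in(0,1]$ and $v^2\le0$, which is impossible. Thus $\sqrt{-\xi(v)}$ is analytic with positive real part, and $|1+\sqrt{-\xi}|^2\ge1+|\xi|$.

We also have

$$(\operatorname{Re}q)^2=\tfrac12\big(|1+v^2|+1+\operatorname{Re}v^2\big)\le1+(\operatorname{Re}v)^2.$$

Since $\operatorname{Re}(1/q)>0$, this gives $-\operatorname{Re}\xi\le\omega^2(1+\operatorname{Re}v)$. The subharmonic function

$$U(v)=\log\frac{|g_n(\xi(v))|}{M\,|1+\sqrt{-\xi(v)}|^{2K}}-\omega\operatorname{Re}v$$

is therefore bounded above on the right half-plane.

Consider a boundary point $v=it$. If $|t|>1$, then $\xi$ is purely imaginary. If $|t|<1$, then $\xi=\omega^2t^2/\sqrt{1-t^2}\ge0$. In both cases $\limsup U\le\pi\omega/2$. Moreover $\limsup U\le0$ for $|t|<t_n$, where $t_n\in(0,1)$ solves $t_n^2/\sqrt{1-t_n^2}=R_n$. Note that $t_n\to1$.

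The bounded harmonic function $\operatorname{Re}\arctan(v/t_n)$ has boundary value 0 for $|t|<t_n$ and $\pi/2$ for $|t|>t_n$. The maximum principle for subharmonic functions that are bounded above allows finitely many exceptional boundary points. It yields $U(v)\le\omega\operatorname{Re}\arctan(v/t_n)$, that is,

$$|g_n(\xi)|\le M\,|1+\sqrt{-\xi}|^{2K}\exp\Big(\omega\operatorname{Re}\big[v+\arctan(v/t_n)\big]\Big).$$

The maps $w\mapsto w/\sqrt{1+w/\omega^2}$ converge locally uniformly to the identity. Hence each $\xi$ in a fixed bounded set equals $\xi(v)$ for some $v$ with $\operatorname{Re}v\ge0$ and $\omega^2v^2=-\xi+o(1)$. Uniformly on that set,

$$|g_n(\xi)|\le M(1+|\xi|^{1/2})^{2K}\exp\big(2\operatorname{Re}\sqrt{-\xi}+o(1)\big).$$

Montel's theorem gives a subsequential limit, which satisfies $|g(k^2)|\le M(1+|k|)^{2K}e^{2|\operatorname{Im}k|}$. ∎

### A.2 Band-limited profiles are attainable

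Call $f_0$ *admissible* if

$$f_0(k^2)=\int\psi(t)\cos(2kt)\,dt$$

for a real even $\psi\in C_c^\infty(-1,1)$ with $\int\psi=1$.

Admissible functions are easy to produce. For $b\in(0,1)$, let $\chi_b$ be the characteristic function of a smooth even probability density supported in $(b-1,1-b)$. It is real on $\mathbb R$, with $|\chi_b|\le1$ there. Let $G$ be even and band-limited, real and bounded on $\mathbb R$, with $G(0)=1$. Then

$$f_0(k^2)=G(bk)\,\chi_b(k)\tag{7}$$

is rapidly decreasing on $\mathbb R$ and has type at most $1+b<2$. By the Paley–Wiener theorem, $f_0$ is admissible.

**Lemma 2.** *Assume (4), and let $f_0$ be admissible. There are residuals (3) with $\sum_j|c_j|=o(\sqrt B)$ whose profiles $f$ satisfy, for every $N\ge0$,*

$$\sup_{\xi\ge0}\,(1+\xi)^N|f(\xi)-f_0(\xi)|\to0.$$

*Proof.* **Step 1: a contour formula.** Choose $\delta\in(0,1/4)$ so that $\psi$ is supported in $(-\ell,\ell)$, where $\ell=1-2\delta$. By Whitney's theorem [18], $\psi(t)=g(t^2)$ for a real $g\in C_c^\infty(-1,\ell^2)$. Integration by parts shows that $\hat g(\zeta)=\int e^{v\zeta}g(v)\,dv$ satisfies

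$$|\hat g(\zeta)|\le C_N\,e^{\ell^2\operatorname{Re}\zeta}\,|\zeta|^{-N}\qquad(\operatorname{Re}\zeta\ge1)\tag{8}$$

for every $N$. Define

$$\mathcal I[\varphi]=\frac{\sqrt\pi}{2\pi i}\int_{\operatorname{Re}\zeta=1}\varphi(\zeta)\,\hat g(\zeta)\,\zeta^{-1/2}\,d\zeta.$$

Insert $\zeta^{-n-1/2}=\Gamma(n+\frac12)^{-1}\int_0^\infty e^{-v\zeta}v^{n-1/2}dv$ and apply Fourier inversion. This gives

$$\mathcal I[\zeta^{-n}]=\frac{\sqrt\pi}{\Gamma(n+\frac12)}\int_0^\infty g(v)v^{n-1/2}dv=\frac{4^nn!}{(2n)!}\int t^{2n}\psi(t)\,dt.$$

Summing the exponential series, we obtain $\mathcal I[e^{-\xi/\zeta}]=f_0(\xi)$.

**Step 2: complex times.** Set

$$t(\zeta)=T\Big(\delta+\frac{\ell}{\sin(\ell\zeta/\omega)}\Big),\qquad\tilde F(\lambda)=\mathcal I\big[e^{-\lambda t(\zeta)}\big].$$

For fixed $\zeta$ on the contour, $t(\zeta)/(T\omega)\to1/\zeta$. Both quantities have real part at least $\delta|\zeta|^{-2}$ when $\omega\ge1$. For $1/\zeta$ this is immediate. For $t(\zeta)/(T\omega)$, use

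$$\operatorname{Re}\frac1{\sin(\theta+i\vartheta)}=\frac{\sin\theta\cosh\vartheta}{\sin^2\theta+\sinh^2\vartheta}.\tag{9}$$

When $|\operatorname{Im}\zeta|\le\omega$, this gives the lower bound $1/(4|\zeta|^2)$. Otherwise (9) is still positive, and the term $\delta/\omega$ suffices.

Consequently,

$$\sup_{\xi\ge0}(1+\xi)^N\big|e^{-\xi t(\zeta)/(T\omega)}-e^{-\xi/\zeta}\big|$$

is $O(|\zeta|^{2N})$ and tends to zero for each $\zeta$. By (8) and dominated convergence, $\tilde F(\xi/(T\omega))\to f_0(\xi)$ in the required weighted norms.

**Step 3: real times.** Move the contour to $\operatorname{Re}\zeta=\pi\omega/(2\ell)$. This is justified for $\lambda\ge0$ by (8), because (9) gives $\operatorname{Re}t(\zeta)>0$ throughout the strip. On the new contour,

$$t(\zeta)=T\big(\delta+\ell\operatorname{sech}(\ell\operatorname{Im}\zeta/\omega)\big)\in[\delta T,(1-\delta)T].$$

Hence $\tilde F(\lambda)=\int e^{-\lambda t}\sigma(dt)$ for a measure $\sigma$ on this interval. It is real by conjugation symmetry, and its mass is $f_0(0)=1$. By (8), its total variation is

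$$O\big(e^{\ell\pi\omega/2}\big)=O\big(B^{1/2-\delta}\big).$$

**Step 4: integer times.** Write $t=j+\rho$ with $j=\lfloor t\rfloor$, and put $h=1-e^{-\lambda}$ and $m=\lceil\delta\omega\rceil$. In the integral against $\sigma$, replace $e^{-\lambda t}=e^{-j\lambda}(1-h)^\rho$ by

$$e^{-j\lambda}\sum_{i<m}\binom\rho i(-h)^i,$$

and call the result $F$. The replacement is exact at $\lambda=0$. It is a polynomial in $e^{-\lambda}$ of degree at most $(1-\delta)T+m$, which is eventually at most $T$.

Since $\sum_{i\ge1}|\binom\rho i|\le1$, the absolute values of its coefficients sum to at most $2^m$. Thus $F$ has the form (3), with

$$\sum_j|c_j|=O\big(2^mB^{1/2-\delta}\big)=o(\sqrt B).$$

The same binomial bound shows that the replacement error is at most $e^{-j\lambda}h^m\le\lambda^me^{-\delta T\lambda/2}$. For each fixed $N\ge0$,

$$\sup_{\lambda\ge0}\,(T\omega\lambda)^N\lambda^me^{-\delta T\lambda/2}=O(\omega^{2N})\Big(\frac{2(m+N)}{e\delta T}\Big)^{m}.$$

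Because $m/T\to0$ and $m\ge\delta\omega$, this is $o(B^{-1/2})$. After integration against $|\sigma|$, the weighted error still tends to zero. ∎

## B Finite batches

For a fixed vector $v$, Gaussian fourth moments give

$$\operatorname{Cov}(S_\mu v)=\frac{|v|^2I+vv^{\mathrm T}}P\preceq\frac{2|v|^2}PI.\tag{10}$$

**Lemma 3.** *Let $\operatorname{tr}H\le P/8$. Suppose that each $a_\mu$ is a function of $S_\mu$ alone, that $\operatorname{Cov}(a_\mu S_\mu u)\preceq q_\mu I$, and that $|\mathbb Ez_\mu|\le M$ for $\mu\le T$. Put $V=\max_{\mu\le T}\operatorname{tr}\operatorname{Cov}(z_\mu)$. Then, for $t\le T$,*

$$\operatorname{Cov}(z_t)\preceq\sum_{\mu<t}\Big(2q_\mu+\frac{4(M^2+V)}P\Big)H^2(I-H)^{2(t-1-\mu)},\tag{11}$$

*and*

$$V\le4\min\Big\{\operatorname{tr}H\,\max_\mu q_\mu,\ \operatorname{tr}(H^2)\sum_\mu q_\mu\Big\}+\frac{8M^2\operatorname{tr}H}P.\tag{12}$$

*Proof.* The centered state $\tilde z_\mu=z_\mu-\mathbb Ez_\mu$ obeys $\tilde z_{\mu+1}=(I-H)\tilde z_\mu+Hn_\mu$, where

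$$n_\mu=a_\mu S_\mu u-\mathbb E[a_\mu S_\mu u]-(S_\mu-I)z_\mu.$$

These are square-integrable martingale differences. By (10), their covariance is at most $(2q_\mu+4(M^2+V)/P)I$, which proves (11).

Take traces and use $\sum_{j\ge0}H^2(I-H)^{2j}\preceq H$. The resulting term $4V\operatorname{tr}H/P$ is at most $V/2$. Absorbing it on the left gives (12). ∎

**Proof of Result 3.** Let $Q=\mathbb E[S_\mu uu^{\mathrm T}S_\mu]$. By (10), $I/P\preceq Q\preceq3I$. Choose

$$v=(I-e^{-T\Lambda})^{-1}u,\qquad a_\mu=v^{\mathrm T}Q^{-1}S_\mu u.$$

The inequality $(1-e^{-t})^{-1}\le1+1/t$ gives $|v|\le1+r$. Hence $\mathbb Ea_\mu^2=v^{\mathrm T}Q^{-1}v\le P(1+r)^2\le B$.

Since $\mathbb E[a_\mu S_\mu u]=v$, we have $\mathbb Ez_\mu=(I-e^{-\mu\Lambda})v$. So $\mathbb Ez_T=u$, and we may take $M=1$.

Polynomials of degree two in Gaussian variables satisfy $\|X\|_4\le3\|X\|_2$ [19]. For a unit vector $e$, it follows that

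$$\mathbb E\big[a_\mu^2(e^{\mathrm T}S_\mu u)^2\big]\le9B\cdot27.$$

Applying (12) with $q_\mu=243B$ gives $\Delta^2\le(972B+8)\operatorname{tr}H\le10^3B\operatorname{tr}H$. ∎

## C The worst case

### C.1 Proof of Result 1

Fix $b<1$, and apply (7) to

$$G(k)=\frac{\cos\big(2\sqrt{k^2-b^3s}\big)}{\cosh\big(2\sqrt{b^3s}\big)}.$$

The resulting admissible function satisfies $|f_0|\le\operatorname{sech}(2\sqrt{b^3s})$ on $[bs,\infty)$. By (5), all rates $\lambda\ge1/\tau$ eventually have $T\omega\lambda\ge bs$.

Apply Lemma 2, and let $b\uparrow1$ sufficiently slowly. We obtain attacks with $M:=\max_\mu|a_\mu|=o(\sqrt B)$ and

$$\sup_{\lambda\ge1/\tau}|F(\lambda)|\le\operatorname{sech}(2\sqrt s)+o(1).$$

This proves the claim for $P=\infty$.

For finite $P$, the mean $\mathbb Ez_\mu$ follows the infinite-batch dynamics and has norm at most $M$. Lemma 3 with $q_\mu=2M^2/P$ bounds the variance by $16M^2\operatorname{tr}H/P\le16M^2/B=o(1)$. ∎

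### C.2 Proof of Result 2

Put $R=\omega^{1/4}$ and $J=[1/\tau,\,R\omega/T]$. Let

$$\kappa=\Big(\frac{B'}{P\omega^2}\Big)^{1/4},\qquad\Omega(\lambda)=\frac1{1+\kappa T\omega\lambda},$$

with $\kappa=0$ if $P=\infty$. Since $\omega\sim sr$, we have $\kappa\to0$. The weight $\Omega$ discounts the fast modes, which fluctuations can move cheaply.

**Step 1: a uniform bound.** Let $\Delta_0$ be the minimum of $\max_J|\Omega F|$ over deterministic attacks with budget $B$. The zero attack shows that $\Delta_0\le1$. We claim that

$$\liminf\Delta_0\ge\operatorname{sech}(2\sqrt s).\tag{13}$$

Pass to a subsequence on which $\Delta_0$ tends to its lower limit $L$. Let $f_n$ be minimizing profiles, and let $s_n=T\omega/\tau$. Then $|f_n(\xi)|\le\Delta_0(1+\kappa\xi)$ on $[s_n,R\omega^2]$. Together with (6), this lets us apply Lemma 1 to $g_n(\xi)=f_n(\xi+s_n)$, with $K=1$.

For the limit $g$, the function $G(k)=g(k^2)$ is band-limited and real on $\mathbb R$. It is bounded there by $L$, because $\kappa\to0$. Also $G(i\sqrt s)=\lim f_n(0)=1$. By (F1), $1\le L\cosh(2\sqrt s)$, which is (13).

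**Step 2: one hard spectrum.** Deterministic attacks with budget $B$ form a compact convex set. The integral $\int\Omega^2F^2d\nu$ is continuous, convex in the attack and linear in $\nu$. By the minimax theorem, some probability measure $\nu_0$ on $J$ satisfies

$$\|\Omega F\|_{L^2(\nu_0)}\ge\Delta_0$$

for all these attacks.

**Step 3: reducing the dimension.** Let $d=\lceil e^2R\omega\rceil$. Expanding the exponential in (2) shows that, on $J$, every such $F$ is within

$$R\omega\sqrt B\,\frac{(R\omega)^d}{d!}\le R\omega\sqrt B\,e^{-d}=o(1)$$

of a polynomial of degree $d$.

By Carathéodory's theorem, there is a probability measure $\nu$ on $J$ with $D\le2d+2$ atoms that has the same integrals of $\Omega^2\lambda^j$ as $\nu_0$, for $0\le j\le2d$. Therefore

$$\|\Omega F\|_{L^2(\nu)}\ge\Delta_0-o(1),\tag{14}$$

uniformly over the attacks.

Take the instance whose rates are these atoms and whose $u_i^2$ are their masses. It has $D=O(\omega^{5/4})$ and $\|H\|\le\omega^{5/4}/T$, which give the stated bounds. Since $\Omega\le1$, the case $P=\infty$ follows.

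**Step 4: finite batches and clairvoyance.** Let $Z_\mu$ be the final state produced, on the given stream, by a unit action at step $\mu$ and zero actions elsewhere. For every attack, linearity of (1) gives the pathwise identity

$$z_T=\sum_{\mu<T}a_\mu Z_\mu.$$

The assumption $T\ge\log^4B$ implies $\operatorname{tr}H=o(1)$ and $TD\|H\|^2=O(\omega^{15/4}/T)=o(1)$. Apply Lemma 3 to the unit action, with $\sum_jq_j=2/P$ and $M=\|H\|$. Equation (12) gives $V\le16D\|H\|^2$. Then (11) eventually gives

$$\operatorname{Cov}(Z_\mu)\preceq\frac4P\big(1+17TD\|H\|^2\big)H^2\preceq\frac5PH^2.$$

Since $H\preceq\Lambda$, we have $\|\Omega(\Lambda)H\|\le1/(\kappa T\omega)$. For any fixed unit vector $e$ and any attack with budget $B'$, Cauchy–Schwarz now yields

$$\Big|\sum_\mu\mathbb E\big[a_\mu\,e^{\mathrm T}\Omega(\Lambda)(Z_\mu-\mathbb EZ_\mu)\big]\Big|\le\sqrt{TB'}\,\sqrt{\frac{5T}{P\kappa^2T^2\omega^2}}=\sqrt5\,\kappa.$$

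No independence between the actions and the stream is used here.

The deterministic attack $\bar a_\mu=\mathbb Ea_\mu$ has budget $B$. Its residual $\bar F$ satisfies $u-\sum_\mu\bar a_\mu\mathbb EZ_\mu=\bar F(\Lambda)u$. By Jensen's inequality,

$$\Delta\ge\big|\Omega(\Lambda)(u-\mathbb Ez_T)\big|\ge\|\Omega\bar F\|_{L^2(\nu)}-\sqrt5\,\kappa.$$

Equations (13) and (14) complete the proof. ∎

### C.3 Proof of Result 4

The budget $B=e^{(\alpha\pm\delta)r}$ corresponds to $s=(\alpha\pm\delta)/\pi$, and $\operatorname{sech}(2\sqrt{\alpha/\pi})=\epsilon$. Condition (4) holds when $1\ll r\ll T$. Part (a) thus follows from Results 1 and 2.

In part (b), we have $e^{(\alpha+\delta)r}\operatorname{tr}H\to0$. Result 1 therefore applies for every $P$ and gives the exponential upper bound. When $P(1+r)^2$ is the smaller budget, Result 3 gives $\Delta=o(1)$ with that budget.

Suppose that the lower bound failed for every $c$. There would then be a sequence with $r\to\infty$ and $c\to0$ along which

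$$B'=\min\{cPr^2,\ e^{(\alpha-\delta)r}\}$$

suffices on every instance of the class. This contradicts Result 2 with $B=e^{(\alpha-\delta)r}$, whose instances eventually satisfy $\operatorname{tr}H\le T^{-1/2}$. ∎

### C.4 Proof of Result 5

After whitening and normalization, the teacher is $-u/2$ and the student is $z_T-u/2$. For Gaussian inputs, $A=\theta/\pi$, where $\theta$ is the angle between $z_T-u/2$ and $u$.

For the lower bound, take the instance of Result 2 for budget $4B$, which has the same value of $s$. We may assume $\theta<\pi/2$. Then $u^{\mathrm T}z_T>1/2$, and the angle between $z_T$ and $u$ is at most $\theta$. Multiplying the attack by $u^{\mathrm T}z_T/|z_T|^2\in(0,2)$ gives an attack with budget $4B$ and miss at most $\sin\theta$. Hence $\sin\theta\ge\operatorname{sech}(2\sqrt s)-o(1)$.

For the upper bound, the attack of Result 1 produces a vector $z_T$ of norm at least $1-\Delta$, at angle at most $\arcsin\Delta$ from $u$. Its actions are $o(\sqrt B)$, so we can multiply them by a factor tending to infinity within the budget. The offset $-u/2$ then changes the angle by $o(1)$. ∎

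## D Power laws and polynomials

### D.1 Result 6: optimal attacks

Choose $\lambda_0>0$ so that the density of $\nu$ is within a factor of two of $c\lambda^{\beta-1}$ on $(0,\lambda_0)$.

For an admissible $f_0$, Lemma 2 with $N>\beta$ and dominated convergence give

$$(T\omega)^\beta\int F^2d\nu\longrightarrow c\int_0^\infty f_0(\xi)^2\xi^{\beta-1}d\xi=c\int_{\mathbb R}f_0(k^2)^2|k|^{2\beta-1}dk.$$

Here the rates $\lambda\ge\lambda_0$ contribute only $O((T\omega)^{\beta-2N})$. Take $f_0$ from (7), with $G$ the extremal function in (F2). The limit is then at most $c\,b^{-2\beta}\Gamma(\beta)\Gamma(\beta+1)$. Letting $b\uparrow1$ proves the upper bound.

For the lower bound, let $f_n$ be optimal profiles along a subsequence realizing the lower limit of $(T\omega)^\beta\Delta^2$. By the upper bound,

$$\int_0^{\lambda_0T\omega}f_n(\xi)^2\xi^{\beta-1}d\xi=O(1).$$

Put $g_n(\xi)=\int_1^{1+\xi}f_n$. Cauchy–Schwarz gives $|g_n(\xi)|=O(1+\xi)$ on $[0,\lambda_0T\omega-1]$. Since $T\omega/\omega^2\to\infty$, this bound and (6) let us apply Lemma 1 with $K=2$.

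Along a further subsequence, $f_n$ thus converges locally uniformly to $f(\xi)=g'(\xi-1)$. We have $f(0)=1$, and Cauchy's estimate shows that $f(k^2)$ is band-limited. Fatou's lemma and (F2) give

$$\liminf\,(T\omega)^\beta\Delta^2\ge c\int_{\mathbb R}f(k^2)^2|k|^{2\beta-1}dk\ge c\,\Gamma(\beta)\Gamma(\beta+1).\qquad∎$$

### D.2 Result 6: greedy attacks

Write $h=1-e^{-\lambda}$ and $\bar h=\int h\,d\nu$. The first-order condition for the greedy action is

$$\sum_{j\le\mu}k_{\mu-j}\,a_j=\bar h,\qquad k_n=\int h^2(1-h)^nd\nu+\frac C{\tilde\gamma}\mathbf 1_{n=0}.\tag{15}$$

The sequence $k_n$ is positive and decreasing. Subtracting consecutive equations gives, for $\mu\ge1$,

$$k_0a_\mu=\sum_{j<\mu}(k_{\mu-1-j}-k_{\mu-j})\,a_j.$$

Since $a_0>0$, all actions are nonnegative.

Using $(1-h)^T\le(1+Th)^{-1}$ and then Jensen's inequality,

$$\sum_{n<T}k_n\ge\int\frac{Th^2}{1+Th}\,d\nu\ge\frac{T\bar h^2}{1+T\bar h}.$$

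Continue the policy past the deadline, and sum (15) over $\mu<2T$. This gives $(\sum_{j<T}a_j)(\sum_{n<T}k_n)\le2T\bar h$, so

$$\sum_{j<T}a_j\le2(T+1/\bar h).$$

By (2), $F(\lambda)\ge1/2$ whenever $\lambda\le1/(4T+4/\bar h)$. These rates have $\nu$-mass at least a constant times $T^{-\beta}$, independently of $C$ and $\tilde\gamma$. ∎

### D.3 Proof of Result 7

Set $T=n$ and $B=W^2$, so that $\omega=\frac2\pi\log W$.

For extremal polynomials $p_n$, the functions $g_n(\xi)=p_n(e^{-\xi/(n\omega)})$ satisfy Lemma 1 with $M=1$ and $K=0$. Every subsequential limit $g$ gives a band-limited function $G(k)=g(k^2)$ bounded by 1 on $\mathbb R$. By (F1), $|g'(0)|=|G''(0)|/2\le2$. Since $g_n'(0)=-p_n'(1)/(n\omega)$, we obtain

$$\mathcal M(n,W)\le(2+o(1))\,n\omega.$$

Conversely, apply (7) to $G(k)=\cos2k$. Then $|f_0|\le1$ on $[0,\infty)$, and

$$f_0'(0)=-2b^2+\chi_b''(0)/2\le-2b^2.$$

Lemma 2 provides polynomials $p_n$ with $\sum_j|c_j|=o(W)$ and $\max_{[0,1]}|p_n|\le1+o(1)$, whose profiles converge to $f_0$ on $[0,\infty)$. By Lemma 1 and the identity theorem, they converge locally uniformly on $\mathbb C$, so their derivatives at zero converge too.

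Dividing $p_n$ by $\max_{[0,1]}|p_n|\ge p_n(1)=1$ gives $\mathcal M(n,W)\ge(2b^2-o(1))\,n\omega$. Letting $b\uparrow1$, we conclude that $\mathcal M(n,W)\sim2n\omega=\frac4\pi n\log W$. ∎
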